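# Exact Coordination Maximization over Networks with Poisson Clocks: The Optimal Worst-Case Rate Is $t^{-2/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adjacent nodes of a network earn a concave utility from the fraction of time they are active together, and each node pays a convex cost for the fraction of time it is active. A node can change state only when its own Poisson clock ticks. Jang, Shin and Yi gave distributed algorithms that converge, with no bound on the speed, to within $n\log 2/\beta$ of the optimum, where $n$ is the number of nodes and $\beta$ is a fixed parameter. We remove this gap and determine the best worst-case speed. For smooth nondecreasing utilities and smooth strongly convex costs, we give an algorithm whose expected gap at every time $t$ is $O(\kappa^2nt^{-2/3})$ on every graph. Here $\kappa$ bounds the summed derivatives of the functions at any one node, relative to the curvature of the costs. The nodes share a time axis, as in the earlier work, but exchange only their on/off states. Conversely, every regular graph of positive degree carries an instance with $\kappa=9$ on which no non-anticipating scheduler, even a centralized one, can sustain a gap of smaller order than $nt^{-2/3}$. For arbitrary smooth concave utilities and convex costs, the exponent $2/3$ is still attainable if the nodes know the graph, exchange numbers and have unlimited computing power. In that generality, approximating the optimum is NP-hard.

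## 1 Introduction

Some benefits in a network arise only when two neighbors act at the same moment. Two duty-cycled sensors can exchange data only while both are awake, although each pays for all of its own waking time. Likewise, two users gain from a shared tool only while both use it. A node must therefore choose both how much to be active and when.

Jang, Shin and Yi [1] modeled this by the *coordination gain maximization* problem

$$\max_{\lambda}\ F(\lambda):=\sum_{(i,j)\in E}U_{ij}(\lambda_{ij})-\sum_{i\in V}C_i(\lambda_i),\tag{1}$$

where $\lambda_i$ is the fraction of time node $i$ is active and $\lambda_{ij}$ is the fraction of time both $i$ and $j$ are active. Their algorithms run Glauber dynamics for an Ising model on independent Poisson clocks. The Ising parameters are updated and exchanged in every frame.

The main theorem of [1] says that the time averages converge almost surely to the solution of an entropy-regularized problem, whose gain is within $n\log2/\beta$ of the optimum. For strictly increasing utilities, this limit is suboptimal for every finite $\beta$ (see Section 4.3). The speed of convergence is left open in [1], and the simulations there indicate that the convergence time grows exponentially with $\beta$.

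We keep the same clocks and ask how fast any algorithm can approach the true optimum. Our contributions are as follows.

***C1.*** We propose ***Coord-blink***, in which a node observes nothing but its neighbors' on/off states. For smooth nondecreasing concave utilities and smooth strongly convex costs, its gap is $O(\kappa^2nt^{-2/3})$, in expectation at all times and almost surely for large $t$. The graph affects the gap per node only through the local constant $\kappa$. Without strong convexity, a variant still reaches the exact optimum, at rate $t^{-1/3}$ (Theorem 1).

***C2.*** We prove that the worst-case order $nt^{-2/3}$ cannot be improved for any fixed $\kappa\ge9$. The lower bound covers every scheduler that cannot foresee the clock ticks, including centralized ones that know the optimum (Theorem 2).

***C3.*** We show that the exponent $2/3$ is attainable for all smooth concave utilities and convex costs, and hence for every instance in the theorem of [1]. For this, the nodes need to know the graph, send one number per unit time, and compute without restriction. Without monotone utilities the problem is NP-hard to approximate (Theorem 3).

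***Organization.*** Section 2 reviews related work, and Section 3 fixes the model. Section 4 presents the algorithm and the main theorem. Section 5 treats the lower bound and general utilities, and Section 6 concludes. The proofs are in the Appendix.

## 2 Related Work

The closest work is [1], from which we take the problem and the model. We know of no later result that closes its optimality gap or gives a convergence rate for (1). Its method descends from adaptive CSMA [2, 3], where an entropy term similarly trades accuracy against mixing time. For CSMA, the Bethe approximation gives polynomial convergence, but to an approximate solution [4].

Activating nodes along a chain of nested sets is the construction behind the Lovász extension [5]. Dividing the value of each edge between its endpoints is the dual of the densest subgraph problem [6], and it underlies the density decomposition of a graph [7]. That decomposition corresponds to linear utilities and quadratic costs, and both accelerated [8] and distributed [9] algorithms are known for it. These algorithms compute a static vector. They do not have to realize it as a time average of randomly timed switches.

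The $O(1/k^2)$ rate for saddle-point problems that are strongly concave on one side is classical [10]. Our update rule pairs optimistic online learning [11] with a player who responds to the whole history, following the approach to acceleration of Wang and Abernethy [12]. We claim no novelty for this principle. Sending information through the timing of an exponential server goes back to Anantharam and Verdú [13]. Balancing a fixed switching cost against a sawtooth deviation is familiar from lot sizing [14].

Our contribution is to identify the rate that Poisson switching imposes on (1), and to attain it with a mechanism in which four switches per period carry both the schedule and all communication.

## 3 Model and Objective

### 3.1 System Model

***Network model.*** Let $G=(V,E)$ be a finite undirected graph with $n=|V|$, and let $\mathcal N(i)$ be the set of neighbors of $i$. The configuration at time $t\ge0$ is $\sigma(t)\in\{0,1\}^V$, where $1$ means active. We take $\sigma(0)=0$.

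***Clocks and schedulers.*** Each node has a clock, and the clocks are independent unit-rate Poisson processes with respect to some filtration. A *scheduler* is a right-continuous adapted process $\sigma(\cdot)$ in which $\sigma_i$ jumps only at ticks of clock $i$. It may be randomized or centralized, but it cannot foresee ticks. The algorithms of [1] are schedulers.

In [1], the nodes use common frames and announce their state changes to their neighbors. Accordingly, our nodes share the time $t$ and see their neighbors' switches as they occur.

***Coordination region.*** Put $\phi(\sigma)=([\sigma_i]_{i\in V},[\sigma_i\sigma_j]_{(i,j)\in E})$, and let $\Lambda$ be the convex hull of these vectors. The cumulative rate vector is

$$\bar s(t)=\frac1t\int_0^t\phi(\sigma(\tau))\,d\tau\in\Lambda .$$

### 3.2 Problem Description

***Objective.*** Let $F^\star$ be the maximum of $F$ on $\Lambda$, and let $\lambda^\star$ be a maximizer. We study

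$$\operatorname{gap}(t)=F^\star-F(\bar s(t)).$$

Write $\|\cdot\|_\infty$ for the supremum norm on $[0,1]$. We use three hypotheses.

**(H0)** Each $U_{ij}$ is concave, each $C_i$ is convex, and all are twice continuously differentiable on $[0,1]$. The nodes know a number $\kappa\ge1$ such that, for every $i$,
$$\|C_i'\|_\infty+\|C_i''\|_\infty+\sum_{j\in\mathcal N(i)}\big(\|U_{ij}'\|_\infty+\|U_{ij}''\|_\infty\big)\le\kappa .$$

**(H1)** Each $U_{ij}$ is nondecreasing.

**(H2)** Each $C_i$ satisfies $C_i''\ge1$. Any positive lower bound reduces to this by rescaling $F$.

Every instance in the theorem of [1] satisfies (H0) for some $\kappa$. That theorem does not list (H1) or (H2). Its proof, however, takes the utilities to be increasing and uses Lipschitz continuity of $(C_i')^{-1}$, which amounts to strong convexity.

Define the *loss* of a configuration by
$$\rho(\sigma)=\langle\nabla F(\lambda^\star),\lambda^\star-\phi(\sigma)\rangle .$$
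Optimality of $\lambda^\star$ is equivalent to $\rho\ge0$. Under (H0) and (H2), expanding $F$ at $\lambda^\star$ gives

$$\operatorname{gap}(t)\ \ge\ \frac1t\int_0^t\rho(\sigma(\tau))\,d\tau+\frac12\sum_i(\bar s_i(t)-\lambda_i^\star)^2.\tag{2}$$

***Example.*** Let $G$ be $d$-regular with $d\ge1$, and take $U_{ij}(y)=(3y-y^2)/d$ and $C_i(x)=x^2$. Then (H0)–(H2) hold with $\kappa=9$. The point $\lambda^\star=(\frac12,\dots,\frac12)$ lies in $\Lambda$, and at this point

$$\rho(\sigma)=\sum_i\sigma_i-\frac2d\sum_{(i,j)\in E}\sigma_i\sigma_j=\frac1d\,\#\{(i,j)\in E:\sigma_i\ne\sigma_j\}\ge0 .$$

So $\lambda^\star$ is optimal: the whole network should be on half of the time and off the other half. Since no two clocks tick together, each passage between these two states incurs a loss.

## 4 Distributed Coordination: Algorithm and Analysis

### 4.1 Blinking Mechanism

Period $k\ge1$ is the interval $[A_{k-1},A_k]$ of length $P_k$, where
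$$P_k=4k(k+1),\qquad A_k=\tfrac43k(k+1)(k+2).$$
We have $k^3\le A_k\le8k^3$ and $P_k/A_k\le3/k$. For $k\ge2$,

$$\frac{P_k}{A_{k-1}}=\frac3{k-1},\qquad P_k\le3P_{k-1},\qquad \frac{P_k^2}{A_{k-1}}\le36k.\tag{3}$$

In a *$J$-plan*, each node chooses, at time $A_{k-1}$, exactly $J$ *target times* in period $k$, with repetitions allowed. List all the targets of a node as $a_1\le a_2\le\cdots$. The node makes its $r$-th switch at time $e_r$, the first tick of its clock strictly after $\max(a_r,e_{r-1})$, where $e_0=0$. Late switches are thus queued and never dropped. Our mechanism is a $4$-plan.

> **Blinking Mechanism BM$(x,z)$ in period $k$**
>
> **Input:** a duty cycle $x\in[0,1]$ and a signal $z\in[0,1]$.
>
> Use the following four targets, in sorted order:
> $$A_{k-1},\qquad A_{k-1}+xP_k,\qquad A_{k-1}+zP_k,\qquad A_{k-1}+zP_k .$$

Without delays, the node would be active for the first fraction $x$ of the period, apart from an instantaneous blink at position $z$. Whichever of $x$ and $z$ is larger, the *third* target is $A_{k-1}+zP_k$. We therefore read the signal as

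$$\hat z=\min\Big\{1,\ \frac{e_{4k-1}-A_{k-1}}{P_k}\Big\}.\tag{4}$$

The node and all its neighbors know $\hat z$ at time $A_k$, because $\hat z=1$ if the switch has not occurred by then.

### 4.2 Parameter Update Algorithm

Let $w_{ij}=U_{ij}'(0)$, let $[\cdot]_0^1$ denote projection onto $[0,1]$, and read $0/0$ as $0$. The algorithm has two tunings:

- *standard*, used under (H2): $\gamma_k=144\kappa k$ and $b_k=0$;
- *regularized*: $\gamma_k=12\kappa P_k$ and $b_k=P_k$.

> ***Coord-blink*: node $i$ in period $k$** (initially $u_{ij}^0=0$)
>
> **S1.** For each neighbor $j$, compute the share
> $$\psi_{ij}^k=\Big[\frac12+\frac1{\gamma_k}\Big(\sum_{\ell=1}^{k-1}P_\ell u_{ij}^\ell+P_ku_{ij}^{k-1}\Big)\Big]_0^1 .$$
>
> **S2.** Compute the signal
> $$z_i^k=\arg\max_{z\in[0,1]}\Big\{\sum_{\ell=1}^kP_\ell\Big(\sum_{j\in\mathcal N(i)}\psi_{ij}^\ell U_{ij}(z)-C_i(z)\Big)-\frac{b_k}2z^2\Big\}.$$
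>
> **S3.** Set $x_i^k=A_k^{-1}\sum_{\ell=1}^kP_\ell z_i^\ell$ and run BM$(x_i^k,z_i^k)$.
>
> **S4.** At time $A_k$, use the readings (4) to record, for each neighbor $j$,
> $$u_{ij}^k=\big(U_{ij}(\hat z_j^k)-U_{ij}(\hat z_i^k)\big)/w_{ij}.$$

A node needs only $\kappa$, its own cost and its incident utilities. It stores a constant number of running sums per neighbor and solves one scalar concave problem per period. By time $t$ it has switched at most $4(t^{1/3}+1)$ times, and it sends no other messages.

### 4.3 Rationale behind *Coord-blink*

**(a) Nested activation.** Every $\lambda\in\Lambda$ satisfies $\lambda_{ij}\le\min(\lambda_i,\lambda_j)$. Starting all active intervals together attains this bound on every edge at once, so under (H1) only the duty cycles need to be optimized. A Gibbs distribution with finite parameters has full support, which makes the bound strict on every edge. This is why the limit in [1] is suboptimal for strictly increasing utilities.

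**(b) Shares.** Both endpoints of an edge use the same readings, so $u_{ji}^k=-u_{ij}^k$ and $\psi_{ij}^k+\psi_{ji}^k=1$. For any nonnegative shares with this property, let
$$L(z,\psi)=\sum_i\Big(\sum_{j\in\mathcal N(i)}\psi_{ij}U_{ij}(z_i)-C_i(z_i)\Big).$$
Under (H1),

$$F(\lambda)\le L\big([\lambda_i]_{i\in V},\psi\big)\qquad\text{for all }\lambda\in\Lambda.\tag{5}$$

Steps S1 and S2 play the zero-sum game with payoff $L$. Each node maximizes its share of the utilities minus its cost, while each edge shifts its utility toward the less active endpoint.

**(c) Period lengths.** After $K$ periods, at time $t$, there are three errors per node. Switching delays cost order $K/t$. The unfinished period costs order $1/K^2$. The game has been solved to accuracy of order $1/K^2$. The choice $t\asymp K^3$ makes all three of order $t^{-2/3}$.

### 4.4 Convergence and Optimality Analysis

**Theorem 1 (Optimality and convergence of *Coord-blink*).** *There is an absolute constant $c$ such that the following holds on every graph, under (H0) and (H1).*

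*(i) Optimality. Under (H2), the standard tuning satisfies*
$$\mathbb E\operatorname{gap}(t)\le c\kappa^2n\,t^{-2/3}\quad\text{for all }t>0,$$
$$\limsup_{t\to\infty}t^{2/3}\operatorname{gap}(t)\le c\kappa^2n\quad\text{almost surely.}$$
*Without (H2), the regularized tuning satisfies both bounds with $2/3$ replaced by $1/3$.*

*(ii) Convergence. In either case, if the maximizer $\lambda^\star$ is unique, then $\bar s(t)\to\lambda^\star$ almost surely.*

The maximizer is unique when the utilities are strictly concave and the costs strictly convex, as assumed in [1].

The proof, in Appendix A, has two delicate points. First, the signals are read with biased errors, which an accelerated method could accumulate. We weight period $k$ by its length $P_k$, so that each reading error costs only about as much as one switching delay. Second, in the middle of a period $\bar s(t)$ is displaced by order $1/K$, far more than the claimed gap. A reflection argument shows that this displacement costs only order $1/K^2$.

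## 5 Limits of Coordination Scheduling

### 5.1 A Matching Lower Bound

Call an edge $(i,j)$ *locked* if $0<\lambda_i^\star,\lambda_j^\star<1$ and $\rho(\sigma)>0$ whenever $\sigma_i\ne\sigma_j$. The endpoints of a locked edge must keep switching, and they cannot switch for free.

**Theorem 2 (Lower bound).** *Assume (H0) and (H2). Let $E'\subseteq E$ be a nonempty set such that each node meets at most $\Delta$ of its edges. Suppose that, for some $\alpha,\eta>0$, all endpoints of these edges have $\lambda_i^\star\in[\alpha,1-\alpha]$, and*
$$\rho(\sigma)\ge\frac\eta\Delta\,\#\{(i,j)\in E':\sigma_i\ne\sigma_j\}\qquad\text{for all }\sigma .$$
*Then every scheduler satisfies, almost surely,*

$$\liminf_{T\to\infty}\ T^{2/3}\cdot\frac1{2T}\int_T^{3T}\operatorname{gap}(t)\,dt\ \ge\ \frac{|E'|}{\Delta}\cdot\frac{(\alpha\eta)^{2/3}}{30}.\tag{6}$$

*The same bound holds with $\mathbb E\operatorname{gap}(t)$ in place of $\operatorname{gap}(t)$.*

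Taking $E'$ to be a single edge shows that, under (H0) and (H2), one locked edge rules out a gap of $o(t^{-2/3})$. In the example of Section 3.2, take $E'=E$, $\Delta=d$, $\eta=1$ and $\alpha=\frac12$. The right side of (6) is then at least $n/100$. Hence, for fixed $\kappa\ge9$, the bound of Theorem 1 for the standard tuning has the optimal worst-case order in both $n$ and $t$.

The lower bound concerns performance sustained over time. It does not exclude a smaller gap at a single horizon chosen in advance.

### 5.2 General Utilities

**Theorem 3 (Without monotonicity).**

*(i) Rate. Assume only (H0). Suppose that each node knows $G$ and its own position in $G$, can send one real number to each neighbor per unit time, and has unlimited computing power. Then there is a scheduler with $\operatorname{gap}(t)=O(t^{-2/3})$, in expectation and almost surely as $t\to\infty$. The constant depends only on $G$ and $\kappa$.*

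*(ii) Hardness. There is an absolute constant $\kappa_0$ such that approximating $F^\star$ within additive error $n$ is NP-hard on $3$-regular instances satisfying (H0) and (H2) with $\kappa=\kappa_0$.*

Thus monotonicity affects the computational cost of the problem, but it does not change the optimal exponent.

## 6 Conclusion and Discussion

### 6.1 Summary

When nodes switch at Poisson times, the best worst-case rate for smooth coordination gain maximization is $t^{-2/3}$. For nondecreasing utilities and strongly convex costs, *Coord-blink* attains it with no residual gap, with a per-node constant depending only on $\kappa$, and with no communication beyond the nodes' states.

### 6.2 Limitation and Future Work

Our upper bounds concern new algorithms and give no rate for those of [1]. We use a common time axis and exact observation of switching times, and it would be useful to dispense with both. Like the hypotheses of the theorem in [1], (H0) excludes functions that are unbounded on $[0,1]$, such as the logarithm. We have not optimized the dependence on $\kappa$, or the exponent $1/3$ of the regularized tuning.

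## Appendix A Proof of Theorem 1

### A.1 Preliminary

The two lemmas here hold for any $J$-plan. Let $D_i^k$ be the largest delay $e_r-a_r$ among the targets that node $i$ chooses for period $k$. Write $y_+=\max(y,0)$.

**Lemma A.1 (Delays).** *There is a constant $c_J$, depending only on $J$, such that for every node $i$,*
$$\sup_k\mathbb E(D_i^k)^2\le c_J,\qquad \limsup_{K\to\infty}\frac1K\sum_{k\le K}(D_i^k)^2\le c_J\quad\text{almost surely.}$$

*Proof.* Fix the node. Each $\max(a_r,e_{r-1})$ is a stopping time. By the strong Markov property, the waits $\xi_r=e_r-\max(a_r,e_{r-1})$ are independent unit exponentials. Let $\Xi_k$ be the sum of the $J$ waits belonging to period $k$. The $\Xi_k$ are i.i.d. and have all moments.

Since the targets are sorted, every target $a_r$ of period $k$ satisfies
$$e_r\le\max(a_r,e_{J(k-1)})+\Xi_k .$$
Put $R_k=(e_{Jk}-A_{k+1})_+$, with $R_{-1}=R_0=\Xi_0=0$. Taking $r=Jk$ gives $e_{Jk}\le A_k+R_{k-1}+\Xi_k$. Therefore

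$$R_k\le(R_{k-1}+\Xi_k-P_{k+1})_+,\qquad D_i^k\le R_{k-2}+\Xi_{k-1}+\Xi_k.\tag{7}$$

By induction, $R_k\le\Theta:=\sum_{\ell\ge1}(\Xi_\ell-P_{\ell+1})_+$. Since $(y-P)_+\le y^2/P$ and $\sum_\ell1/P_\ell<\infty$, Minkowski's inequality bounds $\mathbb E\Theta^2$ in terms of $J$ alone. With (7), this proves the first claim.

Almost surely $\Theta<\infty$ and $\Xi_k=o(k)$. So (7) gives $R_k=0$ for all large $k$, and hence $(D_i^k)^2\le2\Xi_{k-1}^2+2\Xi_k^2$ for all large $k$. The strong law of large numbers proves the second claim. ∎

The *planned state* of a node at time $\tau$ is the parity of the number of its targets in $[0,\tau]$. Let $\lambda^k\in\Lambda$ be the average of $\phi$ of the planned configuration over period $k$.

**Lemma A.2 (From the plan to the gap).** *Assume (H0). For $K\ge4$ and $t\in(A_{K-1},A_K]$,*
$$\operatorname{gap}(t)\le\frac2{A_K}\sum_{k\le K}\Big(P_k\big(F^\star-F(\lambda^k)\big)+J\kappa\sum_iD_i^k\Big)+\frac{9\kappa n}{(K-1)^2}.$$

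*Proof.* The actual and planned states of node $i$ differ only on the intervals $[a_r,e_r)$. These cover a fraction at most $\epsilon_i:=JA_K^{-1}\sum_{k\le K}D_i^k$ of $[0,A_K]$. So $\bar s(A_K)$ differs from $A_K^{-1}\sum_{k\le K}P_k\lambda^k$ by at most $\epsilon_i$ in coordinate $i$, and by at most $\epsilon_i+\epsilon_j$ in coordinate $ij$. The first-derivative bounds in (H0) and concavity of $F$ give

$$\operatorname{gap}(A_K)\le\frac1{A_K}\sum_{k\le K}P_k\big(F^\star-F(\lambda^k)\big)+\kappa\sum_i\epsilon_i.\tag{8}$$

This settles $t=A_K$. For $t<A_K$, put $p=\bar s(A_K)$, and let $q\in\Lambda$ be the average of $\phi(\sigma(\cdot))$ over $[t,A_K]$. Let $\theta=(A_K-t)/t$. By (3), $\theta\le3/(K-1)\le1$. We have
$$\bar s(t)=p-\theta(q-p).$$
The reflected point $p+\theta(q-p)$ lies in $\Lambda$, so its value is at most $F^\star$. Every coordinate of $q-p$ lies in $[-1,1]$, so the second-derivative bounds in (H0) give
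$$F\big(p-\theta(q-p)\big)+F\big(p+\theta(q-p)\big)\ge2F(p)-\kappa n\theta^2 .$$
Hence $\operatorname{gap}(t)\le2\operatorname{gap}(A_K)+\kappa n\theta^2$, and (8) completes the proof. ∎

### A.2 Proof of Theorem 1 (i): Optimality

Under *Coord-blink*, the planned rates are $\lambda_i^k=x_i^k$ and $\lambda_{ij}^k=\min(x_i^k,x_j^k)$. Let $Q_K=\sum_i\sum_{k\le K}(D_i^k)^2$. Steps 1–3 prove that, on every sample path and for every $K\ge1$,

$$A_K\big(F^\star-F(\lambda^K)\big)\le\frac{\kappa n\gamma_K}8+2Q_K.\tag{9}$$

Set $\mu_k=A_k$ for the standard tuning and $\mu_k=P_k$ for the regularized tuning. In both cases $\gamma_k/k$ is nondecreasing and at least $96\kappa$. By (3),

$$\frac{2\kappa P_k^2}{\gamma_k}\le\frac{\mu_{k-1}}2\qquad(k\ge2).\tag{10}$$

Below, $\|\cdot\|$ is the Euclidean norm.

***Step 1: the nodes.*** By S2, $z^k$ maximizes
$$H_k(z)=\sum_{\ell\le k}P_\ell L(z,\psi^\ell)-\frac{b_k}2\|z\|^2$$
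over $[0,1]^V$, and $H_k$ is $\mu_k$-strongly concave. Since $b_k$ is nondecreasing, for $k\ge2$,
$$\begin{aligned}H_k(z^k)&\le H_{k-1}(z^k)+P_kL(z^k,\psi^k)\\&\le H_{k-1}(z^{k-1})-\frac{\mu_{k-1}}2\|z^k-z^{k-1}\|^2+P_kL(z^k,\psi^k).\end{aligned}$$
Also $H_1(z^1)\le P_1L(z^1,\psi^1)$. Evaluating $H_K$ at $[\lambda_i^\star]_{i\in V}$ and using (5) gives $H_K(z^K)\ge A_KF^\star-nb_K/2$. Summing over $k$ yields

$$\sum_{k\le K}P_kL(z^k,\psi^k)\ge A_KF^\star-\frac{nb_K}2+S_K,\qquad S_K:=\sum_{k=2}^K\frac{\mu_{k-1}}2\|z^k-z^{k-1}\|^2.\tag{11}$$

***Step 2: the edges.*** Fix an edge $e=(i,j)$ with an arbitrary orientation, and write
$$y_k=\psi_{ij}^k-\tfrac12,\qquad g_k=P_ku_{ij}^k,\qquad h_k=P_ku_{ij}^{k-1},\qquad \Gamma_k=\sum_{\ell\le k}g_\ell .$$
The function $f_k(s)=\max_{|y|\le1/2}(sy-\gamma_ky^2/2)$ is convex, and its derivative is $(1/\gamma_k)$-Lipschitz. By S1, $f_k'(\Gamma_{k-1}+h_k)=y_k$. Using smoothness and then convexity,
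$$\begin{aligned}f_k(\Gamma_k)&\le f_k(\Gamma_{k-1}+h_k)+y_k(g_k-h_k)+\frac{(g_k-h_k)^2}{2\gamma_k}\\&\le f_k(\Gamma_{k-1})+y_kg_k+\frac{(g_k-h_k)^2}{2\gamma_k}.\end{aligned}$$
Moreover, $f_1(0)=0$, $f_k\le f_{k-1}$, and $f_K(s)\ge|s|/2-\gamma_K/8$. Summing gives

$$\frac{|\Gamma_K|}2-\sum_{k\le K}y_kg_k\le\frac{\gamma_K}8+\sum_{k\le K}\frac{(g_k-h_k)^2}{2\gamma_k}.\tag{12}$$

Next we replace the readings by the true signals. Define
$$\tilde g_k=\frac{P_k\big(U_e(z_j^k)-U_e(z_i^k)\big)}{w_e},\qquad \operatorname{Reg}_e=\frac12\Big|\sum_{k\le K}\tilde g_k\Big|-\sum_{k\le K}y_k\tilde g_k,$$
and let $D_e^k=\max(D_i^k,D_j^k)$. By (4), $0\le\hat z_i^k-z_i^k\le D_i^k/P_k$, and likewise for $j$. Since $U_e$ is nondecreasing and $w_e$-Lipschitz, $|g_k-\tilde g_k|\le D_e^k$. As $|y_k|\le\frac12$, (12) implies

$$\operatorname{Reg}_e\le\frac{\gamma_K}8+\sum_{k\le K}\frac{(g_k-h_k)^2}{2\gamma_k}+\sum_{k\le K}D_e^k.\tag{13}$$

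The term $k=1$ of the first sum is at most $64/(2\gamma_1)\le1$. For $k\ge2$, the inequality $P_k\le3P_{k-1}$ gives
$$|g_k-h_k|\le P_k|z_i^k-z_i^{k-1}|+P_k|z_j^k-z_j^{k-1}|+D_e^k+3D_e^{k-1}.$$
The square of this sum is at most four times the sum of the four squares. Since $\sum_{j\in\mathcal N(i)}w_{ij}\le\kappa$ for every $i$, summing over the edges gives
$$\sum_ew_e\frac{(g_k-h_k)^2}{2\gamma_k}\le\frac{2\kappa P_k^2}{\gamma_k}\|z^k-z^{k-1}\|^2+\frac{2\kappa}{\gamma_k}\sum_i\big((D_i^k)^2+9(D_i^{k-1})^2\big).$$
Sum this over $2\le k\le K$. By (10) and $\gamma_k\ge96\kappa$, the result is at most $S_K+Q_K$. Since $\sum_ew_e\le\kappa n/2$, (13) yields

$$\sum_ew_e\operatorname{Reg}_e\le\frac{\kappa n}2\Big(\frac{\gamma_K}8+1\Big)+S_K+Q_K+\kappa\sum_i\sum_{k\le K}D_i^k.\tag{14}$$

***Step 3: the planned gain.*** By (H1), $U_e(\min(x_i,x_j))=\min(U_e(x_i),U_e(x_j))$. Jensen's inequality for the averages in S3 gives
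$$\begin{aligned}A_KF(\lambda^K)&\ge\sum_{e=(i,j)}\min\Big(\sum_{k\le K}P_kU_e(z_i^k),\ \sum_{k\le K}P_kU_e(z_j^k)\Big)-\sum_i\sum_{k\le K}P_kC_i(z_i^k)\\&=\sum_{k\le K}P_kL(z^k,\psi^k)-\sum_ew_e\operatorname{Reg}_e .\end{aligned}$$
The equality uses $\min(p,q)=\frac{p+q}2-\frac{|q-p|}2$ and the fact that edge $e$ contributes
$$\tfrac12P_k\big(U_e(z_i^k)+U_e(z_j^k)\big)-w_ey_k\tilde g_k$$
to $P_kL(z^k,\psi^k)$.

Insert (11) and (14). The terms $S_K$ cancel. Using $\kappa D\le(\kappa^2+D^2)/2$, we obtain
$$A_K\big(F^\star-F(\lambda^K)\big)\le\frac{\kappa n\gamma_K}{16}+\frac{nb_K}2+\kappa^2nK+2Q_K .$$
For both tunings, $nb_K/2+\kappa^2nK\le\kappa n\gamma_K/16$; for the regularized one, use $P_K\ge8K$. This proves (9).

***Step 4: the actual gain.*** Let $K\ge4$ and $t\in(A_{K-1},A_K]$. Apply Lemma A.2 with $J=4$, and bound each $F^\star-F(\lambda^k)$ by (9). We use
$$\frac{P_k}{A_k}\le\frac3k,\qquad \sum_{k\le K}\frac{\gamma_k}k\le\gamma_K,\qquad 4\kappa D\le2\kappa^2+2D^2,\qquad A_K\ge K^3,\qquad \gamma_K\ge96\kappa K .$$
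This gives, for an absolute constant $c'$,

$$\operatorname{gap}(t)\le\frac{c'}{K^3}\Big(\kappa n\gamma_K+Q_K+\sum_{k\le K}\frac{Q_k}k\Big).\tag{15}$$

By Lemma A.1, $\mathbb EQ_k\le c_4nk$, and $\limsup_kQ_k/k\le c_4n$ almost surely. So the sum of the last two terms in the parentheses has expectation at most $2c_4nK$. Almost surely, it is at most $(2c_4+o(1))nK$.

For the standard tuning, $\gamma_K=144\kappa K$, and (15) is $O(\kappa^2n/K^2)$ in both senses. For the regularized tuning, $\gamma_K\le96\kappa K^2$, and (15) is $O(\kappa^2n/K)$. Since $t\le8K^3$, these are the claimed bounds.

For $t\le A_3=80$, the claim follows from $\operatorname{gap}(t)\le\kappa n$, which holds by (H0). ∎

### A.3 Proof of Theorem 1 (ii): Convergence

By part (i), $F(\bar s(t))\to F^\star$ almost surely. Since $\Lambda$ is compact and $F$ is continuous, every limit point of $\bar s(t)$ is a maximizer, and hence equals $\lambda^\star$. ∎

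## Appendix B Proof of Theorem 2

For each edge $e=(i,j)\in E'$, fix one endpoint $i$, and let $Y_e(t)$ be the time in $[0,t]$ during which $\sigma_i\ne\sigma_j$. Each node is chosen at most $\Delta$ times, so (2) gives

$$\operatorname{gap}(t)\ge\frac1\Delta\sum_{e\in E'}X_e(t),\qquad X_e(t):=\frac{\eta Y_e(t)}t+\frac12(\bar s_i(t)-\lambda_i^\star)^2.\tag{16}$$

Fix $e$, and let $N(t)$ be the number of switches of $i$ up to time $t$.

***Step 1: frequent switching causes disagreement.*** Let $M(t)$ count the ticks of clocks $i$ and $j$ at times $\tau\le t$ with $\sigma_i(\tau-)\ne\sigma_j(\tau-)$. Since the scheduler is adapted, $M$ has compensator $2Y_e$.

By the random time-change theorem [15, Chapter 25], a simple counting process with a continuous compensator is a unit-rate Poisson process evaluated at that compensator, possibly on an enlarged probability space. Thus $M(t)=\Pi(2Y_e(t))$ for a unit-rate Poisson process $\Pi$. Since $\Pi(s)/s\to1$, there is an almost surely finite $W$ such that $M(t)\le\frac52Y_e(t)+W$ for all $t$.

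Almost surely the two clocks never tick together. So every switch of $i$ or $j$ starts or ends a disagreement. At most $M(t)$ disagreements end by time $t$, and at most $M(t)+1$ start. Therefore

$$N(t)+1\le2M(t)+2\le5Y_e(t)+2W+2.\tag{17}$$

***Step 2: rare switching causes oscillation.*** Put $y=N(2T)+1$. On $[T,2T]$, the function
$$f(t)=t\,(\bar s_i(t)-\lambda_i^\star)=\int_0^t(\sigma_i(\tau)-\lambda_i^\star)\,d\tau$$
consists of at most $y$ affine pieces, each with slope at least $\alpha$ in absolute value. On a piece of length $l$, the integral of $f^2$ is at least $\alpha^2l^3/12$. By convexity of $l\mapsto l^3$, we get $\int_T^{2T}f^2\ge\alpha^2T^3/(12y^2)$. Hence

$$\int_T^{2T}X_e(t)\,dt\ge\frac1{8T^2}\int_T^{2T}f(t)^2\,dt\ge\frac{\alpha^2T}{96y^2}.\tag{18}$$

***Step 3: balancing.*** Since $Y_e$ is nondecreasing, (17) gives
$$\int_{2T}^{3T}X_e(t)\,dt\ge\frac{\eta Y_e(2T)}3\ge\frac{\eta y}{15}-\frac{\eta(2W+2)}{15}.$$
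By the arithmetic–geometric mean inequality,
$$\frac{\alpha^2T}{96y^2}+\frac{\eta y}{30}+\frac{\eta y}{30}\ge3\Big(\frac{\alpha^2\eta^2T}{86400}\Big)^{1/3}\ge\frac{(\alpha\eta)^{2/3}T^{1/3}}{15}.$$
Together with (18), this shows that
$$\int_T^{3T}X_e(t)\,dt\ge\frac{(\alpha\eta)^{2/3}T^{1/3}}{15}-\frac{\eta(2W+2)}{15}.$$
Summing over $E'$ in (16), dividing by $2T^{1/3}$ and letting $T\to\infty$ proves (6). The bound in expectation follows from Fatou's lemma. ∎

## Appendix C Proof of Theorem 3

***(i) Rate.*** The problem separates over connected components, so assume that $G$ is connected. Let $p=n+|E|$ be the number of functions in (1).

During period $k-1$, the nodes flood the values of all $p$ functions at the points $0,\frac1k,\dots,1$, one number at a time and in a fixed order. This takes at most $np(k+1)$ time units. That is at most $P_{k-1}$ for all $k\ge k_0$, where $k_0$ depends only on $G$.

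For $k\ge k_0$, every node can therefore form the same function $F_k$, in which each term of $F$ is replaced by its piecewise linear interpolant. By (H0), $|F-F_k|\le\kappa n/(8k^2)$. Using a common deterministic rule, all nodes choose the same maximizer $\lambda^k$ of $F_k$ on $\Lambda$. It satisfies
$$F^\star-F(\lambda^k)\le\frac{\kappa n}{4k^2}.$$
For $k<k_0$, take $\lambda^k=0$.

By Carathéodory's theorem, $\lambda^k$ is a convex combination of $p+1$ vectors $\phi(\sigma)$, and again all nodes choose the same combination. They divide period $k$ into $p+1$ intervals in the corresponding proportions. A node that is active in an interval places targets at both of its ends. An inactive node places two targets at its left end.

This is a $J$-plan with $J=2(p+1)$ and planned rates $\lambda^k$. The quantities $P_k(F^\star-F(\lambda^k))$ are bounded in terms of $G$ and $\kappa$. For $t\in(A_{K-1},A_K]$, Lemmas A.1 and A.2 therefore give $\operatorname{gap}(t)=O(K^{-2})=O(t^{-2/3})$, in expectation and almost surely.

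***(ii) Hardness.*** There is a constant $\epsilon_0>0$ such that approximating the maximum cut size $\operatorname{MC}(G)$ of a $3$-regular graph within relative error $\epsilon_0$ is NP-hard [16]. Fix a positive rational $\epsilon<\epsilon_0/7$, and set
$$U_{ij}(y)=-\frac y\epsilon-\frac{y^2}2,\qquad C_i(x)=\frac{x^2}2-\frac{3x}{2\epsilon}.$$
Then (H0) and (H2) hold with a constant $\kappa_0$ depending only on $\epsilon$, and
$$2\epsilon F(\lambda)=\sum_{(i,j)\in E}(\lambda_i+\lambda_j-2\lambda_{ij})-\epsilon\|\lambda\|^2 .$$
The sum is the expected cut size under any distribution on configurations with rates $\lambda$. Also $\|\lambda\|^2\le5n/2$. Hence $|2\epsilon F^\star-\operatorname{MC}(G)|\le5\epsilon n/2$.

An estimate of $F^\star$ within $n$ thus determines $\operatorname{MC}(G)$ within $5\epsilon n$. Since $\operatorname{MC}(G)\ge|E|/2=3n/4$, the relative error is less than $7\epsilon<\epsilon_0$. ∎

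## References

[1] H. Jang, J. Shin and Y. Yi, "Simulation-based distributed coordination maximization over networks," arXiv:1809.04972, 2018. Preliminary version in *Proc. ACM MobiHoc*, 2016.

[2] L. Jiang and J. Walrand, "A distributed CSMA algorithm for throughput and utility maximization in wireless networks," *IEEE/ACM Trans. Networking*, 2010.

[3] J. Liu, Y. Yi, A. Proutiere, M. Chiang and H. V. Poor, "Convergence and tradeoff of utility-optimal CSMA," arXiv:0902.1996, 2009.

[4] S.-Y. Yun, J. Shin and Y. Yi, "CSMA using the Bethe approximation: scheduling and utility maximization," arXiv:1306.1076, 2013.

[5] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*, Springer, 1983.

[6] M. Charikar, "Greedy approximation algorithms for finding dense components in a graph," in *Proc. APPROX*, 2000.

[7] M. Danisch, T.-H. H. Chan and M. Sozio, "Large scale density-friendly graph decomposition via convex programming," in *Proc. WWW*, 2017.

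[8] E. Harb, K. Quanrud and C. Chekuri, "Faster and scalable algorithms for densest subgraph and decomposition," in *Proc. NeurIPS*, 2022.

[9] A. B. Christiansen, I. van der Hoog and E. Rotenberg, "Local density and its distributed approximation," arXiv:2411.12694, 2024.

[10] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *J. Math. Imaging and Vision*, 2011.

[11] A. Rakhlin and K. Sridharan, "Online learning with predictable sequences," in *Proc. COLT*, 2013.

[12] J.-K. Wang and J. Abernethy, "Acceleration through optimistic no-regret dynamics," in *Proc. NeurIPS*, 2018.

[13] V. Anantharam and S. Verdú, "Bits through queues," *IEEE Trans. Information Theory*, 1996.

[14] F. W. Harris, "How many parts to make at once," *Factory, The Magazine of Management*, 1913.

[15] O. Kallenberg, *Foundations of Modern Probability*, 2nd ed., Springer, 2002.

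[16] P. Berman and M. Karpinski, "On some tighter inapproximability results," in *Proc. ICALP*, 1999.
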